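\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\epsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\saw}{\operatorname{saw}}
\newcommand{\dist}{\operatorname{dist}}

\title{Metric-Entropy Limits on the Approximation and Learning\\ of Contractive State-Space Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the metric entropy of nonlinear systems with $n$ states and $m$ inputs whose transition map is contractive in a given norm. The norm is arbitrary, memory may fade arbitrarily slowly, and on a finite horizon it need not fade at all. At accuracy $\eps$ and memory length $T$, the entropy is $\eps^{-n-m}\kappa(T)$, where $\kappa$ is an explicit volumetric invariant of the norm. It is of order $T^{(n-1)/2}$ for the Euclidean norm and $T^{n-1}$ for polyhedral norms. Recurrent neural networks (RNNs) with $n$ hidden states attain this limit, and the same quantity is the number of observed transitions needed to learn the system. Approximating the transition map uniformly and adding up the one-step errors costs $(T/\eps)^{n+m}$, and is therefore suboptimal by a power of $T$ for every norm.
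\end{abstract}

\section{Introduction}

Deep ReLU networks describe many classical function classes with a number of bits that scales like the metric entropy of the class \cite{EPGB}. Pan, Hutter, and B\"olcskei \cite{PHB} carried this principle over to nonlinear dynamical systems. They proved that RNNs are metric-entropy optimal for Lipschitz systems whose memory fades exponentially or polynomially.

Their classes contain all Lipschitz functionals of the past, so the entropy is superpolynomial in $1/\eps$. Their RNNs use the hidden state only as a delay line in front of a feedforward network. The purpose of recurrence, however, is to summarize a long past in a small state. This leaves a basic question open. How many bits does it take to describe a nonlinear system
\begin{equation}\label{eq:sys}
h[t]=F(h[t-1],x[t]),\qquad (Gx)[t]=g(h[t]),\qquad h[t]\in\R^n,\quad x[t]\in\R^m,
\end{equation}
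that remembers its inputs for $T$ steps, and do RNNs attain that number?

The usual argument approximates $F$ to within $\eps/T$ and adds up $T$ one-step errors. For Lipschitz $F$ this takes of order $(T/\eps)^{n+m}$ bits. We show that for systems that contract in a norm $\|\cdot\|$ with unit ball $B$, the correct answer is, up to logarithmic factors,
\begin{equation}\label{eq:intro}
\eps^{-n-m}\,\kappa(T),\qquad
\kappa(T)=\sup_{\|e\|=1}\frac{\vol B}{\vol\{y:\|e+y\|+\|e-y\|\le 2+1/T\}} .
\end{equation}
This is at once the metric entropy, the description length of the best RNNs (Theorem \ref{th:main}), and the number of noiseless one-step observations needed for learning (Theorem \ref{th:learn}). The function $\kappa$ always lies between $T^{(n-1)/2}$ and $T^{n-1}$, up to constants. Thus long memory is almost free for a scalar state, and in higher dimensions its price depends on the shape of the norm.

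The saving has a geometric reason. Suppose that two contractions agree at a point $s$ lying almost on a shortest path from $h$ to $h'$. The triangle inequality through $s$ shows that applying one map to $h$ and the other to $h'$ does not increase the distance, even if the maps differ at $h$ and at $h'$. It therefore suffices to know $F$ on a set that comes close to every short segment in this sense. Such a set can be far sparser than an $\eps/T$-net.

\textit{Related work.}
The metric entropy of linear systems goes back to Zames \cite{Zames}, and its attainment by RNNs is shown in \cite{HGB}. The closest nonlinear result is \cite{PHB}. Contraction is a standard notion of nonlinear stability \cite{LS,Angeli,DB} and a common hypothesis on recurrent models \cite{MH}; its relation to fading memory is studied in \cite{BCSF}. Accumulating uniform one-step errors is the basis of the RNN approximation theorems in \cite{GO,HR}, the symbolic models in \cite{PGT}, the model-error bounds in \cite{AML}, and the linearization of nonexpansive systems in \cite{DBH}. Lower bounds are known for particular kinds of models, such as finite abstractions \cite{DG} and stable recurrent networks \cite{WLL,Song}. Recovery of a differential equation itself from solution data is treated in \cite{PB}. To our knowledge, the dependence of the entropy of nonlinear state-space systems on their memory length has not been determined before.

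Several tools are borrowed. Packing by disjoint bumps is due to Kolmogorov and Tikhomirov \cite{KT}. Meeting all long shortest paths with a random sample is a device from graph algorithms \cite{UY,AFGW}. The square-root gain in the Euclidean case has an analogue in monotone difference schemes \cite{CL}. Our networks use bit extraction \cite{BMM} on shifted grids \cite{Yarotsky} and table look-up by sorting \cite{Batcher,NS}.

\textit{Organization of the paper.}
Section \ref{sec:setup} defines the systems and the invariant $\kappa$. Section \ref{sec:entropy} constructs a packing and the sparse sets that determine a system. Section \ref{sec:rnn} turns these sets into RNNs. The main theorems follow in Section \ref{sec:main}. Auxiliary proofs are collected in the appendix.

\textit{Notation.}
We write $|\cdot|_q$ for the $q$-norm, $|\cdot|=|\cdot|_\infty$, and $z_+=\max\{z,0\}$. The map $\clip_J$ sends a real number to the nearest point of the interval $J$. Logarithms are binary, and $\log^{(k)}$ is the $k$-th iterate of $\log$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, may change from line to line. They depend only on $n$, $m$, and the number $\lambda_0$ of Definition \ref{def:class}.

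\section{Problem setup}\label{sec:setup}

\subsection{RNN approximation and metric entropy}

Inputs take values in $U=[-D,D]^m$, where $D\ge1$. Given a horizon $\tau\in\{1,2,\dots\}\cup\{\infty\}$, we compare systems by
\[
d_\tau(G,G')=\sup_{x}\ \sup_{0\le t<\tau}|(Gx)[t]-(G'x)[t]|,
\]
with $x$ ranging over all $U$-valued sequences $(x[t])_{t\ge0}$. For $\tau=\infty$ this is the metric of \cite{PHB}.

\begin{definition}[RNN \cite{PHB}]
A ReLU network $\Phi:\R^{m+n}\to\R^{1+n}$ defines an RNN with $n$ hidden states through $((Gx)[t],h[t])=\Phi(x[t],h[t-1])$ and $h[-1]=0$.
\end{definition}

We encode RNNs for the canonical decoder of \cite[Appendix A]{PHB}, by listing the positions and values of their nonzero weights. We need one property of this code. A network with $M\ge2$ nonzero weights, all in $2^{-k}\Z\cap[-2^k,2^k]$, takes $O(kM\log M)$ bits.

\begin{definition}
For a class of systems, let $H(\eps)$ be the logarithm of the least number of closed $d_\tau$-balls of radius $\eps$, with arbitrary centers, that cover it. Let $L(\eps)$ be the least integer such that every member is within $\eps$ of an RNN encoded by at most $L(\eps)$ bits.
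\end{definition}

Counting bitstrings gives $H(\eps)\le L(\eps)+1$. In the terminology of \cite{PHB}, the class has order $k$, type $j$, and generalized dimension $\mathfrak d$ if
\[
\mathfrak d=\limsup_{\eps\to0}\frac{\log^{(k)}H(\eps)}{\log^j(1/\eps)}\in(0,\infty).
\]
It is \emph{optimally representable} if replacing $H$ by $L$ leaves this number unchanged.

\subsection{Contractive state-space systems}

Fix any norm $\|\cdot\|$ on $\R^n$, with unit ball $B$. A linear change of state coordinates does not affect input-output behavior. By Auerbach's lemma we may therefore assume $|y|\le\|y\|\le|y|_1$.

\begin{definition}\label{def:class}
Let $\lambda_0\in(0,1)$. A \emph{profile} is a nondecreasing function $\varphi$ on $[0,4]$ such that $\lambda_0r\le\varphi(r)\le r$ and $\varphi(r)/r$ is nonincreasing. A pair $F:2B\times U\to\R^n$, $g:2B\to\R$ is \emph{admissible} if $F(B\times U)\subset B$, $F(0,0)=0$, $g(0)=0$, $g$ is $1$-Lipschitz, and
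\begin{equation}\label{eq:contr}
\|F(h,x)-F(h',x')\|\le\max\{\varphi(\|h-h'\|),\,|x-x'|\}.
\end{equation}
The class $\mathcal S$ consists of the systems \eqref{eq:sys} with $(F,g)$ admissible and $h[-1]=0$.
\end{definition}

From now on $H$ and $L$ refer to $\mathcal S$. Corollary \ref{cor:sum} treats the common variant of \eqref{eq:contr} with a sum in place of the maximum. Three profiles serve as examples.
\begin{itemize}
\item $\varphi(r)=\lambda r$ with $\lambda<1$ gives exponentially fading memory.
\item $\varphi(r)=r(1+r^{1/p})^{-p}$ with $p>0$ gives polynomially fading memory. Its $t$-th iterate at $1$ is $(1+t)^{-p}$.
\item $\varphi(r)=r$ gives all nonexpansive systems, whose memory need not fade.
\end{itemize}

\begin{remark}
Let $m=D=1$ and $\varphi(r)=\lambda r$. Iterating \eqref{eq:contr} gives $|(Gx)[t]-(Gx')[t]|\le\max_{i}\lambda^i|x[t-i]-x'[t-i]|$, which is the exponential fading-memory condition of \cite{PHB}. Conversely, every system in their class is within $\lambda^n$ of a member of $\mathcal S$ for the maximum norm, with state $(\lambda^ix[t-i])_{0\le i<n}$. The classes $\mathcal S$ thus grade that class by state dimension.
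\end{remark}

\subsection{Memory length and the geometry of the norm}

The \emph{memory length} at scale $\eps$ is
\[
T=T(\eps)=\min\Big\{\tau,\ \frac{\eps}{\eps-\varphi(\eps)}\Big\}.
\]
For $\|e\|=1$ and $\theta\in(0,1]$, let
\[
I_e(\theta)=\{y:\|e+y\|+\|e-y\|\le2+\theta\}.
\]
This set consists of the points that a path from $-e$ to $e$ can visit with a detour of at most $\theta$. It is convex, symmetric, and contained in $\frac32B$. As in \eqref{eq:intro}, $\kappa(T)=\sup_e\vol B/\vol I_e(1/T)$. We set
\begin{equation}\label{eq:Gamma}
\Gamma=D^m\eps^{-n-m}\kappa(T),\qquad \Lambda=\log(DT/\eps).
\end{equation}

\begin{lemma}\label{lm:kappa}
Let $T\ge1$.
\begin{enumerate}
\item[(i)] For every norm, $cT^{(n-1)/2}\le\kappa(T)\le CT^{n-1}$ and $\kappa(T)\le\kappa(2T)\le2^n\kappa(T)$.
\item[(ii)] Put $\bar q=\min\{q,2\}$ for the $q$-norm with $1\le q<\infty$, and $\bar q=1$ for every polyhedral norm, including the maximum norm. Then $\kappa(T)$ is of order $T^{(n-1)/\bar q}$, with constants depending on the norm.
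\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:kappa}.
\end{proof}

In all that follows we assume, for a sufficiently large constant $C_0$, that
\begin{equation}\label{eq:standing}
0<\eps\le1/C_0,\qquad \tau\ge C_0\log(1/\eps),\qquad T<\infty .
\end{equation}

\section{Metric entropy of contractive systems}\label{sec:entropy}

\subsection{Construction of a packing}

We shall perturb a transition map by bumps of height about $\eps/T$. A trajectory that meets such bumps for $T$ steps is displaced by about $\eps$. The first lemma provides a norm $\|\cdot\|_e$ that describes how thin the bumps can be made.

\begin{lemma}\label{lm:geom}
Let $\theta=1/T$ and $\gamma=1/(2n+2)$. There are a unit vector $e$, a linear functional $\ell$, a norm $\|\cdot\|_e$, and a basis $u_1,\dots,u_{n-1}\in\ker\ell$, $u_n=e$, such that
\begin{enumerate}
\item[(i)] $\ell(e)\ge1-\theta/2$, $\|e\|_e=1$, and $|\ell(y)|+\gamma\theta\|y\|_e\le\|y\|$ for all $y$;
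\item[(ii)] $\|\sum_it_iu_i\|_e\ge\max_i|t_i|/(4n)$ for all real $t_i$;
\item[(iii)] $c\theta\le\|u_i\|\le2$ and $\prod_i\|u_i\|\le C/\kappa(T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:geom}.
\end{proof}

The bumps must also be reachable from the initial state, again and again, with as little as one input. We achieve this by building a shift register into the state.

\begin{proposition}\label{pr:pack}
There are $N\ge c\Gamma/\Lambda^n$ and admissible pairs $(F_\Sigma,g)$, indexed by $\Sigma\subset\{1,\dots,N\}$, with the following properties.
\begin{enumerate}
\item[(i)] The corresponding systems have pairwise distances greater than $c\eps$.
\item[(ii)] There are disjoint sets $Z_1,\dots,Z_N$ such that $F_{\{j\}}=F_\emptyset$ outside $Z_j$ and $\|F_{\{j\}}-F_\emptyset\|\le\eps/T$ on $Z_j$.
\item[(iii)] Each $F_\Sigma(h,\cdot)$ is Lipschitz with constant $\max\{1/D,1/T\}$.
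\end{enumerate}
\end{proposition}
\begin{proof}
Take the objects of Lemma \ref{lm:geom} and put
\[
r=\frac{\lambda_0\eps}8,\qquad \lambda=\max\{1-\theta,\lambda_0\},\qquad b=\Big\lceil\frac4{\lambda_0}\Big\rceil,\qquad J=b^{2n},\qquad c_0=\frac1{16nJ}.
\]
By the definition of $T$ and the monotonicity of $\varphi(t)/t$, we have $\varphi(t)\ge\lambda t$ for $t\le\eps$.

\textit{Step 1: Addresses and letters.}
Let $p_i=12nr\,u_i$, and let $K_i$ be the largest integer with $b^{K_i}\|p_i\|\le c_0$. The \emph{addresses} are the points of
\[
\mathcal A=\Big\{\sum_ik_ip_i:\ k_i\in\{0,\dots,b^{K_i}-1\}\Big\}.
\]
By Lemma \ref{lm:geom}(iii), $1\le K_i\le C\log(T/\eps)$ and $|\mathcal A|\ge c\eps^{-n}\kappa(T)$. By (ii), distinct addresses are at least $3r$ apart in $\|\cdot\|_e$. Also $\ell(\mathcal A)\subset\ell(p_n)\Z$ and $\ell(p_n)\ge6r$. Fix a $1$-Lipschitz function $\saw:\R\to\R$ of period $\ell(p_n)$ that is the identity on $[-r,r]$.

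A \emph{letter} is a pair $\alpha=(\beta,\beta')$ of vectors in $\{0,\dots,b-1\}^n$. There are $J$ letters. Put
\[
v_\alpha=\frac1b\sum_i(\beta_ib^{K_i}-\beta_i')\,p_i,\qquad\text{so that }\|v_\alpha\|\le nc_0 .
\]
Write each $k_i$ with $K_i$ digits in base $b$. We say that $\alpha$ \emph{fits} $a=\sum_ik_ip_i$ if $\beta'_i$ is the last digit of $k_i$ for all $i$. Then $a/b+v_\alpha$ is the address obtained by deleting the last digit of each $k_i$ and writing $\beta_i$ in front. Hence every address can be reached from $0$ by $\max_iK_i$ fitting letters.

Fitting letters with $\beta=\beta'$ rotate the digits. This rotation is a permutation of $\mathcal A$, and its orbits have at most $\prod_iK_i\le C\Lambda^n$ elements.

\textit{Step 2: The transition maps.}
Let $w=D/(4J)$. Assign to the letters the distinct inputs $x_\alpha=(4wj,0,\dots,0)$, $0\le j<J$, with $x_\alpha=0$ for the zero letter. We call the cube $\{x:|x-x_\alpha|\le w\}\subset U$ a \emph{plateau}. Define
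\[
v(x)=\sum_\alpha v_\alpha\clip_{[0,1]}\Big(2-\frac{|x-x_\alpha|}w\Big),\qquad
\omega(x)=\min\Big\{2r,\ \max_\alpha\frac{(w-|x-x_\alpha|)_+}{4D}\Big\}.
\]
Both functions are $\frac1{4D}$-Lipschitz, since the summands of $v$ have supports with disjoint interiors. On the plateau of $\alpha$ we have $v=v_\alpha$. Outside the plateaus $\omega=0$.

Let $\Xi=\{\xi\in3r\Z^m:0<|\xi|\le w/2\}$. A \emph{block} is a set $O\times\{\xi\}$, where $O$ is an orbit of the rotation and $\xi\in\Xi$. Since $|\Xi|\ge c(D/\eps)^m$, the number $N$ of blocks is at least $c\Gamma/\Lambda^n$. Number the blocks, and identify $\Sigma$ with the union of the blocks it indexes. With $\nu=\lambda(1-\gamma\theta)-1/b\in[\lambda_0/2,1]$, set
\begin{align*}
P_\Sigma(h,x)&=\max_{\alpha}\ \max_{(a,\xi)\in\Sigma}\big(r-\|h-a\|_e-|x-x_\alpha-\xi|\big)_+ ,\qquad P_\emptyset=0,\\
\chi_\Sigma(h,x)&=\clip_{[-\omega(x),\,\omega(x)]}\big(\nu\saw(\ell(h))+\nu\gamma\theta P_\Sigma(h,x)\big),\\
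F_\Sigma(h,x)&=h/b+v(x)+\chi_\Sigma(h,x)\,e,\qquad g=\ell .
\end{align*}
The points $x_\alpha+\xi$ with $\xi\in\Xi\cup\{0\}$ are at least $3r$ apart. So the bumps in $P_\Sigma$ have disjoint supports, and (ii) holds with $Z_j=\{P_{\{j\}}>0\}$.

Consider two points $(h,x)$ and $(h',x')$, and put $\Delta_h=\|h-h'\|$ and $\Delta_x=|x-x'|$. The map $(z,\omega)\mapsto\clip_{[-\omega,\omega]}z$ is $1$-Lipschitz in the maximum norm. Lemma \ref{lm:geom}(i) therefore gives
\begin{equation}\label{eq:chi}
|\chi_\Sigma(h,x)-\chi_\Sigma(h',x')|\le\max\Big\{\frac{\Delta_x}{4D},\ \nu\Delta_h+\gamma\theta\Delta_x\Big\}.
\end{equation}
Taking $h=h'$ yields (iii).

\textit{Step 3: Admissibility.}
We have $F_\Sigma(0,0)=0$, and $\|F_\Sigma\|\le\frac14+nc_0+2r\le1$ on $B\times U$. The functional $\ell$ is $1$-Lipschitz. To verify \eqref{eq:contr}, let $M=\max\{\varphi(\Delta_h),\Delta_x\}$ and note that $\Delta_h/b\le M/4$. There are three cases.
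\begin{itemize}
\item No plateau contains both $x$ and $x'$. Then $\omega$ vanishes somewhere on the segment between them, so $\omega(x)+\omega(x')\le\Delta_x/4$. Each of the three terms of $F_\Sigma$ changes by at most $M/4$.
\item One plateau contains both, and $\Delta_h\ge\eps$. Then $v(x)=v(x')$, and $\chi_\Sigma$ changes by at most $4r=\lambda_0\eps/2\le M/2$.
\item One plateau contains both, and $\Delta_h<\eps$. Then $v(x)=v(x')$ and $\Delta_h\le M/\lambda$. By \eqref{eq:chi}, $F_\Sigma$ changes by at most the larger of $M/2$ and $(1/b+\nu)M/\lambda+\gamma\theta M=M$.
\end{itemize}

\textit{Step 4: Separation.}
Let the state be $h=a+ze$ with $a\in\mathcal A$ and $z\in[0,r]$. Apply the input $x=x_\alpha+\xi$, where $\alpha$ fits $a$ and $\xi\in\Xi\cup\{0\}$. Then
\[
\omega(x)=2r,\qquad \saw(\ell(h))=z\ell(e),\qquad P_\Sigma(h,x)=(r-z)\,\mathbf 1_{(a,\xi)\in\Sigma}.
\]
The clipping is inactive, and the next state is $a'+z'e$ with $a'=a/b+v_\alpha\in\mathcal A$ and
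\begin{equation}\label{eq:z}
z'=\lambda'z+\nu\gamma\theta(r-z)\,\mathbf 1_{(a,\xi)\in\Sigma}\in[0,r],\qquad \lambda'=1/b+\nu\ell(e)\ge1-2\theta .
\end{equation}

Suppose that the block $O\times\{\xi\}$ belongs to $\Sigma$ but not to $\Sigma'$. First steer the address from $0$ into $O$ by inputs $x_\alpha$; this keeps $z=0$ in both systems. Then rotate the address through $O$ by inputs $x_\alpha+\xi$. The two systems have the same address at all times, and $z$ remains $0$ for $\Sigma'$.

Put $c_1=\lambda_0\gamma/20$. For $\Sigma$, as long as $z\le c_1r$, equation \eqref{eq:z} gives
\[
z'-z\ge-2\theta c_1r+\lambda_0\gamma\theta r/4=3c_1\theta r .
\]
So $z$ exceeds $c_1r$ after at most $\max_iK_i+T/3+1$ steps in total. This number is at most $\tau$, by $T\le\tau$ and \eqref{eq:standing}. At that time the outputs differ by $z\ell(e)>c_1r/2$, which proves (i).
\end{proof}

\subsection{Hub sets}

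We now show that the values of $F$ at about $\Gamma$ points determine the system. Put $\delta=\eps/(2T)$ and $\langle y\rangle=\max\{\|y\|,\eps\}$.

\begin{definition}
A finite set $S\subset2B\times U$ is a \emph{hub set} if for all $h,h'\in\frac32B$ and $x\in U$ there is $(s,\zeta)\in S$ with
\begin{equation}\label{eq:hub}
|x-\zeta|\le\lambda_0\eps\qquad\text{and}\qquad
\langle h-s\rangle+\langle h'-s\rangle\le\max\{\|h-h'\|,4\eps\}+\delta .
\end{equation}
\end{definition}

\begin{lemma}\label{lm:hub}
A sample of $\lceil C\Gamma\Lambda\rceil$ independent uniform points of $2B\times U$ is a hub set with probability at least $0.9$.
\end{lemma}
\begin{proof}
Fix $h,h',x$. Write $h=\bar h+de$ and $h'=\bar h-de$ with $\|e\|=1$ and $d\ge0$, and let $d'=\max\{d,2\eps\}$. The function $\psi(y)=\|e+y\|+\|e-y\|-2$ is convex and vanishes at $0$. Let $s=\bar h+\eps y$ with $y\in\frac14I_e(1/T)$. Then $\|y\|\le1$, $s\in2B$, and $\psi(y)\le1/(4T)$.

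The convex function $t\mapsto\|te-\eps y\|$ is at most $\eps$ at $t=0$ and at least $\eps$ at $t=d'$. Hence $\langle h-s\rangle\le\|d'e-\eps y\|$. In the same way $\langle h'-s\rangle\le\|d'e+\eps y\|$. Adding these inequalities,
\[
\langle h-s\rangle+\langle h'-s\rangle\le2d'+d'\psi(\eps y/d')\le2d'+\eps\psi(y)\le\max\{\|h-h'\|,4\eps\}+\delta/2 .
\]
A uniform point $(s,\zeta)$ satisfies this inequality together with $|x-\zeta|\le\lambda_0\eps/2$ with probability at least
\[
(\eps/8)^n\,\kappa(T)^{-1}\,\big(\lambda_0\eps/(4D)\big)^m=c/\Gamma .
\]
Now let $h,h'$ range over a $\delta/8$-net of $\frac32B$, and $x$ over a $\lambda_0\eps/2$-net of $U$. There are $2^{O(\Lambda)}$ such triples. By a union bound, with probability at least $0.9$ the sample contains a suitable point for each of them. Both sides of the second inequality in \eqref{eq:hub} are $1$-Lipschitz in $h$ and in $h'$, so \eqref{eq:hub} follows for all triples.
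\end{proof}

For an admissible pair $(F,g)$ and a hub set $S$, define
\[
\Psi(y;h,x)=\max_{(s,\zeta)\in S}\Big(\|y-F(s,\zeta)\|-\max\{\|h-s\|,|x-\zeta|\}\Big).
\]
This measures how far $y$ is from being a value at $(h,x)$ that is compatible with $F|_S$. The function $\Psi$ is convex in $y$ and Lipschitz in all its arguments. By \eqref{eq:contr}, $\Psi(F(h,x);h,x)\le0$.

\begin{lemma}\label{lm:track}
Let $\tilde F:\frac32B\times U\to\R^n$ be any map with $\Psi(\tilde F(h,x);h,x)\le\delta$ for all $(h,x)$. For every input, the trajectories $h[t]$ of $F$ and $\tilde h[t]$ of $\tilde F$, started at $0$, satisfy $\|h[t]-\tilde h[t]\|\le5\eps$ for all $t<\tau$.
\end{lemma}
\begin{proof}
Let $h\in B$, $h'\in\frac32B$, and $x\in U$, and choose $(s,\zeta)$ as in \eqref{eq:hub}. Since $|x-\zeta|\le\varphi(\eps)\le\eps$,
\begin{align*}
\|\tilde F(h',x)-F(s,\zeta)\|&\le\langle h'-s\rangle+\delta,\\
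\|F(s,\zeta)-F(h,x)\|&\le\varphi(\langle h-s\rangle)\le\langle h-s\rangle-(\eps-\varphi(\eps)).
\end{align*}
The last step uses that $t-\varphi(t)=t(1-\varphi(t)/t)$ is nondecreasing. Adding the two lines and using \eqref{eq:hub}, we get
\[
\|\tilde F(h',x)-F(h,x)\|\le\max\{\|h-h'\|,4\eps\}+\eps/T-(\eps-\varphi(\eps)).
\]
If $T=\eps/(\eps-\varphi(\eps))$, the last two terms cancel, and the error stays at most $4\eps$ by induction. Otherwise $T=\tau$, and the error at time $t<\tau$ is at most $4\eps+(t+1)\eps/\tau\le5\eps$. In both cases $\tilde h[t]$ remains in $\frac32B$, as the induction requires.
\end{proof}

\section{Approximating contractive systems through RNNs}\label{sec:rnn}

It remains to realize a map $\tilde F$ as in Lemma \ref{lm:track} by a network of size about $|S|$. For the maximum norm, McShane's extension formula \cite{McShane} does this directly:
\[
\tilde F_i(h,x)=\min_{(s,\zeta)\in S}\big(F_i(s,\zeta)+\max\{|h-s|,|x-\zeta|\}\big),\qquad i=1,\dots,n.
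\]
This map is nonexpansive and agrees with $F$ on $S$. For a general norm, we instead let the network minimize $\Psi$. This takes three auxiliary results, all proved in Appendix \ref{app:circ}. In the first two, $d\le n+m$.

\begin{lemma}\label{lm:circuit}
Let $\Omega=[-2^k,2^k]^d$. Suppose that a Boolean circuit with $W$ gates and depth $W'$ computes, in binary notation, a map $f$ from the grid $\Omega\cap2^{1-k}\Z^d$ to $[-2^k,2^k]^n\cap2^{-k}\Z^n$. Then there is a ReLU network whose value at every $u\in\Omega$ is a convex combination of values $f(v)$ with $|u-v|\le2^{1-k}$. It has $O((W+k)(W'+k))$ nonzero weights, each with $O(k)$ binary digits.
\end{lemma}

\begin{lemma}\label{lm:min}
Let $\eta\in(0,\frac12]$, and let $f$ be convex and $O(1)$-Lipschitz on $[-2,2]^d$. A point at which $f\le\min f+O(\eta)$ can be found from $O(\log^d(1/\eta))$ evaluations of $f$ with error $O(\eta)$. The evaluation points have $O(\log(1/\eta))$ binary digits, and $\log^{O(1)}(1/\eta)$ further bit operations suffice.
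\end{lemma}

\begin{lemma}\label{lm:norm}
Let $\eta\in(0,\frac12]$. There is a Boolean circuit that computes the norms $\|\cdot\|$ of any $M$ vectors in $[-5,5]^n$, given with $O(\log(1/\eta))$ digits, with error $O(\eta)$. It has
\[
\big(M+\eta^{-(n-1)/2}\big)\log^{O(1)}(M/\eta)
\]
gates and depth $\log^{O(1)}(M/\eta)$.
\end{lemma}

Lemma \ref{lm:norm} makes no computability assumption on the norm.

\begin{theorem}\label{th:rnn}
Let $(F,g)$ be admissible and let $S$ be a hub set with $|S|=O(\Gamma\Lambda)$. Suppose that $F(s,\zeta)$ and $g(s)$ are known to within $c\delta$ for all $(s,\zeta)\in S$. From these data one can construct an RNN with $n$ hidden states that is within $C\eps$ of the system and is encoded by at most $\Gamma\Lambda^C$ bits.
\end{theorem}
\begin{proof}
Let $\eta=c\delta$, and round the hubs and the data to dyadic numbers with error at most $\eta$.

\textit{Step 1: The state update.}
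One evaluation of $\Psi$ requires $2|S|$ values of the norm. By Lemma \ref{lm:kappa}(i), $\eta^{-(n-1)/2}=O(\Gamma)$ and $\log\Gamma=O(\Lambda)$. So by Lemma \ref{lm:norm}, $\Psi$ can be evaluated with error $O(\eta)$ by a circuit with $\Gamma\Lambda^{O(1)}$ gates and depth $\Lambda^{O(1)}$, in which the data are wired as constants.

Choose $k=O(\Lambda)$ with $2^{-k}\le\eta$ and $2^k\ge2D$. Chaining copies of this circuit as in Lemma \ref{lm:min} gives a circuit that obeys bounds of the same form. It maps each grid point $v$ near $\frac32B\times U$ to a point $y_v$ with
\[
\Psi(y_v;v)\le\min_{|y|\le2}\Psi(y;v)+O(\eta).
\]
Let $\tilde F$ be the network that Lemma \ref{lm:circuit} produces from it.

Let $(h,x)\in\frac32B\times U$. Then $|F(h,x)|\le2$ and $\Psi(F(h,x);h,x)\le0$. Since $\Psi$ is Lipschitz, every grid point $v$ within $2^{1-k}$ of $(h,x)$ satisfies $\Psi(y_v;h,x)\le O(\eta)$. By convexity in $y$, also $\Psi(\tilde F(h,x);h,x)\le O(\eta)$. This is at most $\delta$ if $c$ is small, so Lemma \ref{lm:track} applies.

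\textit{Step 2: The output.}
Let $\hat s$ and $\hat g_s$ be the rounded versions of $s$ and of the datum for $g(s)$. Put
\[
\tilde g(h)=\min_{(s,\zeta)\in S}\big(\hat g_s+|h-\hat s|_1\big).
\]
A binary tree of minima realizes $\tilde g$ with $O(|S|)$ weights. Since $\|\cdot\|\le|\cdot|_1$, we have $\tilde g\ge g-O(\eta)$. Taking $h=h'$ in \eqref{eq:hub} shows that each $h\in\frac32B$ is within $3\eps$ of some $s$. Hence $|\tilde g-g|\le C\eps$ on $\frac32B$.

The RNN defined by $\Phi(x,h)=(\tilde g(\tilde F(h,x)),\tilde F(h,x))$ therefore has error at most $C\eps$. It has $\Gamma\Lambda^{O(1)}$ nonzero weights with $O(\Lambda)$ digits each.
\end{proof}

\section{Metric-entropy-optimal approximation and learning}\label{sec:main}

\subsection{RNNs attain the metric entropy}

\begin{theorem}\label{th:main}
There is $C=C(n,m,\lambda_0)$ with the following property. For every norm on $\R^n$, every profile $\varphi$, every $D\ge1$, and all $\eps,\tau$ satisfying \eqref{eq:standing},
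\[
H(\eps/C)\ \ge\ \frac{\Gamma}{C\Lambda^n}
\qquad\text{and}\qquad
H(C\eps)-1\ \le\ L(C\eps)\ \le\ \Gamma\Lambda^C ,
\]
where $\Gamma=D^m\eps^{-n-m}\kappa(T)$ and $\Lambda=\log(DT/\eps)$. The upper bound is achieved by RNNs with $n$ hidden states.
\end{theorem}
\begin{proof}
A ball of radius $c\eps/2$ contains at most one of the $2^N$ systems in Proposition \ref{pr:pack}. This gives the lower bound. The upper bound follows from Lemma \ref{lm:hub} and Theorem \ref{th:rnn}.
\end{proof}

\begin{corollary}\label{cor:opt}
Let $\tau=\infty$ and $\varphi(r)<r$ for all $r>0$. If $n=1$, assume also that $T(\eps)$ grows at most polynomially in $1/\eps$. Then for all sufficiently small $\eps$,
\[
L(C\eps)\le H(\eps)\log^CH(\eps).
\]
In particular, $\mathcal S$ is optimally representable by the canonical RNN decoder, whatever its order and type.
\end{corollary}
\begin{proof}
The ratio $\Lambda/\log\Gamma$ stays bounded as $\eps\to0$. For $n\ge2$ this follows from $\kappa(T)\ge cT^{1/2}$, and for $n=1$ from the hypothesis. The lower bound in Theorem \ref{th:main} then shows that $\Lambda/\log H(\eps/C)$ stays bounded as well. Combining the two bounds of the theorem and renaming $\eps$ gives the inequality. Neither the logarithmic factor nor the constant factor in $\eps$ affects the generalized dimension.
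\end{proof}

\begin{remark}
A delay line cannot replace the recurrence here. Let $n=m=D=1$, take the polynomial profile, and consider $F(h,x)=\max\{\varphi(h_+),x\}$ with $g(h)=h$. This pair is admissible because $\varphi$ is nondecreasing and subadditive. Its response to a unit impulse is $(1+t)^{-p}$. A feedforward network on a window of past inputs with error at most $\eps$ must therefore read every lag $t$ with $(1+t)^{-p}>2\eps$. It needs at least $(2\eps)^{-1/p}-1$ weights, whereas $L(\eps)=\eps^{-2+o(1)}$. So the delay-line architecture of \cite{PHB} is not optimal for $\mathcal S$ when $p<1/2$.
\end{remark}

\subsection{Sample complexity of learning}

A learner adaptively chooses points $(s,\zeta)\in2B\times U$. For each it observes $(F(s,\zeta),g(s))$, with independent $\mathcal N(0,\sigma^2)$ noise added to every coordinate; here $\sigma\ge0$. Let $Q(\eps)$ be the least number of observations with which some randomized learner, for every admissible pair, returns a system within $\eps$ of the true one with probability at least $3/4$.

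\begin{theorem}\label{th:learn}
Under the assumptions of Theorem \ref{th:main}, and with $V=1+\sigma^2T^2/\eps^2$,
\[
Q(\eps/C)\ \ge\ \frac{\Gamma V}{C\Lambda^n}\qquad\text{and}\qquad Q(C\eps)\ \le\ C\,\Gamma V\Lambda^2 .
\]
The upper bound is achieved by a nonadaptive learner that returns an RNN of at most $\Gamma\Lambda^C$ bits.
\end{theorem}
\begin{proof}
For the upper bound, draw $S$ as in Lemma \ref{lm:hub} and average $\lceil CV\Lambda\rceil$ observations at each of its points. By the Gaussian tail bound and $\log|S|=O(\Lambda)$, all averages are accurate to $c\delta$ with probability at least $0.9$. Now apply Theorem \ref{th:rnn}.

For the lower bound, run a learner that makes $Q$ observations on the pair $(F_\emptyset,g)$ of Proposition \ref{pr:pack}. Some $Z_j$ receives at most $Q/N$ observations in expectation. Compare the laws of the run under $F_\emptyset$ and under $F_{\{j\}}$. If the learner achieves accuracy $c\eps/2$, their total variation distance is at least $1/2$.

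The two runs can be coupled to agree until $Z_j$ is first queried. Hence $Q/N\ge1/2$. For $\sigma>0$, the chain rule bounds the relative entropy of the first law with respect to the second, in nats, by
\[
\frac QN\cdot\frac{n\,\eps^2}{2\sigma^2T^2}.
\]
Pinsker's inequality then gives $Q\ge N\sigma^2T^2/(n\eps^2)$. The two bounds together yield $Q\ge cNV$.
\end{proof}

\begin{remark}
For $\sigma=0$ no special learner is needed. If an admissible pair $(\tilde F,\tilde g)$ agrees with $(F,g)$ on a hub set, then $\Psi(\tilde F(h,x);h,x)\le0$ and $|\tilde g-g|\le6\eps$ on $\frac32B$. By Lemmata \ref{lm:hub} and \ref{lm:track}, with probability $0.9$ \emph{every} admissible model that fits $\lceil C\Gamma\Lambda\rceil$ random observations is within $11\eps$ of the true system.
\end{remark}

\subsection{Systems that are separately Lipschitz in state and input}

\begin{corollary}\label{cor:sum}
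Let $\lambda\in[\lambda_0,1)$, $\tau=\infty$, $U=[-1,1]^m$, and replace \eqref{eq:contr} by
\[
\|F(h,x)-F(h',x')\|\le\lambda\|h-h'\|+|x-x'|.
\]
Then Theorems \ref{th:main} and \ref{th:learn} hold with $T=1/(1-\lambda)$, $\Gamma=\eps^{-n}(T/\eps)^m\kappa(T)$, and $\Lambda=\log(T/\eps)$.
\end{corollary}
\begin{proof}
Multiply the inputs by $D=2T$. In the new input variable the right-hand side is
\[
\lambda\|h-h'\|+\tfrac{1-\lambda}2|x-x'|\le\max\Big\{\tfrac{2\lambda}{1+\lambda}\|h-h'\|,\ |x-x'|\Big\}.
\]
This is \eqref{eq:contr} for a profile with memory length at most $2T$. The upper bounds follow, using $\kappa(2T)\le2^n\kappa(T)$. The rescaling factor may be rounded up to a power of two, so that it can be built into the network.

For the lower bounds, apply Proposition \ref{pr:pack} with $\varphi(r)=\lambda r$ and $D=T$. By its part (iii), the maps $F_\Sigma$ belong to the present class once the inputs are divided by $T$.
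\end{proof}

\section{Conclusion}

Table \ref{tbl} specializes Theorems \ref{th:main} and \ref{th:learn} by means of Lemma \ref{lm:kappa}. The two fading-memory classes have order $1$ and type $1$, like the classical function classes in \cite{EPGB}. Their counterparts without a bound on the state dimension have superpolynomial entropy \cite{PHB}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|l|}
\hline
Memory & $T$ & $H(\eps)$, $L(\eps)$, $Q(\eps)$ & $\mathfrak d$\\ \hline
exponential, $\tau=\infty$ & $(1-\lambda)^{-1}$ & $\eps^{-n-m}(1-\lambda)^{-(n-1)/\bar q}$ & $n+m$\\
polynomial, $\tau=\infty$ & $\eps^{-1/p}$ & $\eps^{-n-m-(n-1)/(p\bar q)}$ & $n+m+\frac{n-1}{p\bar q}$\\
not fading, $\tau<\infty$ & $\tau$ & $\eps^{-n-m}\,\tau^{(n-1)/\bar q}$ & \\ \hline
\end{tabular}
\caption{Entropy, RNN description length, and noiseless sample complexity for fixed $D$, up to constant and logarithmic factors. Here $\bar q=\min\{q,2\}$ for the $q$-norm with $q<\infty$, and $\bar q=1$ for polyhedral norms.}
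\label{tbl}
\end{table}

We have not determined the exact power of the logarithm, nor the dependence of the constants on $n$ and $m$. Our results also assume contraction in a fixed norm. For systems that contract only in some unknown state-dependent metric, the sharp power of $T$ remains open.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lm:kappa}}\label{app:kappa}

Let $\theta=1/T$.

(i) By convexity, $\frac12I_e(\theta)\subset I_e(\theta/2)\subset I_e(\theta)$, which gives the bounds on $\kappa(2T)$. The set $I_e(\theta)$ contains $\pm e$ and $\frac\theta2B$, so its volume is at least $c\theta^{n-1}$.

Now let $e$ be a point of $B$ of largest Euclidean length. Then $\|y\|\ge|y|_2/|e|_2$ for all $y$. Hence $I_e(\theta)$ lies in the spheroid $\{y:|e+y|_2+|e-y|_2\le(2+\theta)|e|_2\}$. Its major semi-axis is $O(1)$ and its other semi-axes are $O(\sqrt\theta)$. So $\vol I_e(\theta)\le C\theta^{(n-1)/2}$.

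(ii) For the $q$-norm with $q<\infty$, the modulus of smoothness satisfies $\|e+y\|+\|e-y\|\le2+C_q\|y\|^{\bar q}$ \cite[Section 1.e]{LT}. So $I_e(\theta)$ contains $\pm e$ and a ball of radius $(\theta/C_q)^{1/\bar q}$. This gives the upper bound on $\kappa$. For $q\ge2$ the lower bound is in (i). For $q<2$ take $e=(1,0)$ and $y=(y_1,y')$. Then
\[
\|e+y\|+\|e-y\|=\|(1+y_1,y')\|+\|(1-y_1,y')\|\ge2(1+|y'|_q^q)^{1/q},
\]
so $|y'|_q=O(\theta^{1/q})$ on $I_e(\theta)$.

For a polyhedral norm, let $e$ be a vertex of $B$. There are linearly independent functionals $\ell_1,\dots,\ell_n$ of dual norm $1$ with $\ell_i(e)=1$. For $y\in I_e(\theta)$ we have $\ell_i(e+y)+\ell_j(e-y)\le2+\theta$. Thus $|(\ell_i-\ell_n)(y)|\le\theta$ for all $i<n$, and $\vol I_e(\theta)$ is at most a constant times $\theta^{n-1}$. \qed

\subsection{Proof of Lemma \ref{lm:geom}}\label{app:geom}

We use two classical facts \cite{Schneider}. A convex body $K\subset\R^n$ with centroid $0$ satisfies $-K\subset nK$ (Minkowski). A symmetric convex body $K$ of dimension at most $n$ contains a centered ellipsoid $E$ with $K\subset\sqrt nE$ (John).

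Choose a unit vector $e$ with $\vol I_e(\theta)\le2\vol B/\kappa(T)$. Let $\mathcal K$ be the convex body of functionals $f$ of dual norm at most $1$ with $f(e)\ge1-\theta/2$. Let $\ell$ be its centroid, and fix $f_0\in\mathcal K$ with $f_0(e)=1$. Define
\[
\|y\|_e=\frac2\theta\max_{f,f'\in\mathcal K}(f-f')(y),\qquad Y=\{y:\|y\|_e\le1\}.
\]
Then $\|e\|_e=1$ and $\|y\|_e\le4\|y\|/\theta$. Minkowski's inclusion gives $\ell+(\mathcal K-\mathcal K)/(n+1)\subset\mathcal K$. Evaluating at $\pm y$ proves (i).

Next we show $Y\subset I_e(\theta)$. Let $y\in Y$, let $f$ have dual norm at most $1$, and put $\beta=1-f(e)\ge0$. If $\beta\le\theta/2$, then $f\in\mathcal K$, and $(f-f_0)(y)\le\theta/2$. Otherwise $f_0+\frac\theta{2\beta}(f-f_0)\in\mathcal K$, and $(f-f_0)(y)\le\beta$. In both cases $f(e+y)\le1+f_0(y)+\theta/2$. Taking the supremum over $f$, and doing the same for $-y$, we obtain $\|e+y\|+\|e-y\|\le2+\theta$. In particular $Y\subset\frac32B$.

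Let $u_1,\dots,u_{n-1}$ be the orthogonal semi-axes of John's ellipsoid of $Y\cap\ker\ell$. If $y=\sum_it_iu_i\in Y$, then $|t_n|=|\ell(y)|/\ell(e)\le3$. So $y-t_ne\in4Y\cap\ker\ell$, and $|t_i|\le4\sqrt n$ for $i<n$. This proves (ii).

Since $u_i\in Y$, we have $\|u_i\|\le\frac32$. By (ii), $\|u_i\|\ge\frac\theta4\|u_i\|_e\ge\theta/(16n)$. Finally, $Y$ contains the convex hull of the $\pm u_i$. The $\|\cdot\|$-distance from $e$ to $\ker\ell$ is at least $\ell(e)\ge\frac12$, so this hull has volume at least $c\prod_i\|u_i\|$. Since $Y\subset I_e(\theta)$, (iii) follows. \qed

\subsection{Auxiliary results on circuits and ReLU networks}\label{app:circ}

\begin{proof}[Proof of Lemma \ref{lm:circuit}]
The network has one branch for each $j\in\{0,1\}^d$. This branch works with the numbers $t_i=2^k(u_i+2^k)+j_i\in[0,2^{2k+2})$.

For each coordinate, and for $l=2k+1,\dots,1$ in turn, it computes $b_l=\clip_{[0,1]}(4(t-2^l))$ and replaces $t$ by $t-2^lb_l$, starting from $t=t_i$. The $b_l$ always lie in $[0,1]$. If $\dist(t_i,2\Z)\ge\frac14$ for all $i$, they are exactly the binary digits of the integers $\lfloor t_i/2\rfloor$. They then specify a grid point $v_j$ with $|u-v_j|\le2^{1-k}$.

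The branch now runs the circuit, written with NAND gates, using $1-(a+a'-1)_+$ for each gate. This function maps $[0,1]^2$ to $[0,1]$ and is exact on $\{0,1\}^2$.

In parallel, the branch computes
\[
\omega_j=\min_i\clip_{[0,1]}\big(4\dist(t_i,2\Z)-1\big).
\]
The distance is obtained by the folds $t\mapsto|t-2^l|$, for $l=2k+1,\dots,1$, followed by $t\mapsto1-|t-1|$. If $\omega_j>0$, the branch is exact. Moreover $\omega_j=1$ for some $j$, because $\dist(t,2\Z)+\dist(t+1,2\Z)=1$.

Order the branches and put $\pi_j=\max_{j'\le j}\omega_{j'}-\max_{j'<j}\omega_{j'}$, with an empty maximum equal to $0$. Then $0\le\pi_j\le\omega_j$ and $\sum_j\pi_j=1$. Every output digit $o$ of branch $j$ satisfies $\min\{\pi_j,o\}=\pi_jo$, since either $\pi_j=0$ or $o\in\{0,1\}$. An affine function of these minima therefore equals $\sum_{j:\pi_j>0}\pi_jf(v_j)$.

There are $O(W+k)$ intermediate values. Each is carried through $O(W'+k)$ layers by the identity $z=z_+-(-z)_+$.
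\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:min}]
Let $d=1$. Evaluate $f$ at the points $z_1<z_2$ that cut off the two outer quarters of the current interval. Discard the outer quarter next to the larger computed value. If that point is $z_2$, then $f(z_2)\ge f(z_1)-O(\eta)$, and convexity gives $f\ge f(z_2)-O(\eta)$ on the discarded quarter. The other case is symmetric.

After $O(\log(1/\eta))$ rounds the interval has length at most $\eta$. A minimizer of $f$ was either discarded in some round or lies in the last interval. In both cases some evaluated point has $f\le\min f+O(\eta)$. Return the evaluated point with the least computed value.

For $d>1$, apply this procedure to the convex Lipschitz function $z\mapsto\min f(z,\cdot)$, evaluated recursively.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:norm}]
The case $n=1$ is trivial. Otherwise we may take $\eta$ to be a power of $4$. After division by a coordinate of largest modulus, it suffices to evaluate $n$ functions of the form $f(z)=\|(1,z)\|$ on $[-1,1]^{n-1}$. Such a function is convex on $\R^{n-1}$, with subgradients in $[-1,1]^{n-1}$. Consider its Moreau envelope \cite{Moreau},
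\[
\bar f(u)=\min_{z}\big(f(z)+\tfrac12|u-z|_2^2\big).
\]
The function $\bar f$ is convex, and $\bar f-\frac12|\cdot|_2^2$ is concave. By Jensen's inequality applied to both, multilinear interpolation of $\bar f$ on a grid of mesh $\sqrt\eta$ has error $O(\eta)$. So on $[-2,2]^{n-1}$, $\bar f$ is given to this accuracy by a table with $O(\eta^{-(n-1)/2})$ entries. Furthermore,
\[
f(z)=\max_{|u|\le2}\big(\bar f(u)-\tfrac12|u-z|_2^2\big).
\]
Indeed, the expression is at most $f(z)$, with equality when $u-z$ is a subgradient of $f$ at $z$. It is concave in $u$. By Lemma \ref{lm:min}, one value of the norm therefore requires $\log^{O(1)}(1/\eta)$ table look-ups and bit operations.

Run these computations for all $M$ vectors in lockstep. Each round of $M$ look-ups is served together, as in \cite{NS}. Sort the requests and the table entries by table address, placing each entry before its requests. Copy each entry to the requests behind it by repeated doubling, and sort back. Batcher's network \cite{Batcher} sorts $R$ records with $O(R\log^2R)$ comparators in depth $O(\log^2R)$. Here $R=O(M+\eta^{-(n-1)/2})$, which gives the stated size and depth.
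\end{proof}

\end{document}
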